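\documentclass[onecolumn]{autart}
\usepackage{amsmath,amsfonts,amssymb,cite}

\begin{document}

\begin{frontmatter}

\title{Convergent economic MPC under unpredictable costs: asymptotically optimal regret through parameter-varying storage functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies economic model predictive control (EMPC) with enforced convergence when the stage cost depends on prices that change arbitrarily and dissipativity may fail. Convergence is certified by a parameter-varying storage function. It bounds the accumulated deviation from the current optimal steady-state by the range of the storage function plus $\gamma$ times the variation of the prices. A causal controller with range $S$ is compared with the best trajectory in hindsight that has the same gain $\gamma$ and range $E$. We consider nominal nonlinear plants with compact constraints, under finite-time controllability, growth and Lipschitz assumptions. A multi-step EMPC that uses only the current cost is shown to have regret at most $\bar\sigma/U(S/E)+o(1)$ per unit of permitted deviation as $\gamma,E\to\infty$ with $S/E$ fixed. Here $\bar\sigma$ is the largest shortage of dissipativity among the costs, and $U(\alpha)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $\alpha$. If the shortages are dense in $[0,\bar\sigma]$ and also $E/\gamma\to\infty$, no controller has a smaller constant on the given plant, even with randomisation and a finite preview. The trade-off between regret and competitive ratio is determined in the same limit.
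\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A plant that is run for profit faces two demands. It should exploit what the current prices offer, and it should settle at the best steady-state when the prices stop moving. Economic model predictive control (EMPC) meets both if the problem is strictly dissipative \cite{angeli2012,grune2013}. Otherwise an oscillation may pay better than every equilibrium, and the two demands conflict.

Several methods restore convergence in this situation. One can regularise the cost \cite{angeli2011}, impose average constraints \cite{muller2014}, force a Lyapunov function to decrease \cite{heidarinejad2012,griffith2017}, or penalise state increments \cite{alamir2021}. Dong, Angeli and Strbac \cite{dong2022} make the dissipation inequality a constraint and let the optimiser move the parameters of the storage function. They are motivated by costs that are revised during operation, so that dissipativity holds at some times and fails at others. They prove convergence and stability for a fixed cost, and their simulations show that a larger parameter set yields more profit.

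This raises three questions. How should the freedom in the storage function be spent when later costs are unknown? How much does a larger parameter set buy? Could an entirely different design do better? EMPC schemes for changing costs \cite{ferramosca2014,kohler2020} preserve feasibility and guarantee performance once the cost has stopped changing. Regret bounds in terms of the variation of the cost, such as those of \cite{li2019}, concern linear plants with convex costs, where the conflict above does not arise.

The first question is one of on-line allocation, and we borrow from that field. Exponential reservation prices and lower bounds built from rising offers come from one-way trading and on-line knapsack problems \cite{elyaniv2001,zhou2008}. A replenished resource is treated in buffer management \cite{andelman2003}. Charging the least loaded of several accounts through a convex potential comes from on-line matching \cite{kalyanasundaram2000,mehta2007}. Neely \cite{neely2010} prices a constraint in proportion to a scalar virtual queue and obtains, for arbitrary input sequences, a loss inversely proportional to the queue bound. A stochastic counterpart is studied in \cite{srivastava2013}. In predictive control, the slack of a dissipation constraint is accumulated in \cite{chen2006}, and multi-step implementation is used for non-stationary operation in \cite{muller2016}.

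We compare a causal controller whose storage function has range $S$ with every trajectory, chosen in hindsight, that admits a storage function of range $E$. Both must have the same gain $\gamma$ from price variation to deviation from the optimal steady-state. Under Assumptions \ref{as:reg} and \ref{as:ctrl} on regularity and controllability, the contributions are as follows.
\begin{itemize}
\item A deterministic multi-step EMPC with a vector of storage parameters is proposed. It needs an upper bound on the shortage of dissipativity, but no forecast and no storage function for the economic cost. It is always feasible, has the prescribed gain and range, and converges whenever the prices have finite variation (Theorem \ref{thm:stab}).

\item For every price sequence, its regret per unit of permitted deviation is at most $\bar\sigma/U_1(S/E)$, up to an error that vanishes as $\gamma,E\to\infty$ (Theorem \ref{thm:upper}). Here $\bar\sigma$ is the largest shortage of dissipativity and $U_1$ is an explicit function with $U_1(1)=e$ and $U_1(\alpha)=2\alpha+2/3+o(1)$. A function $U_r$ plays the same role for every competitive ratio $r\ge1$.

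\item If the shortages are dense in $[0,\bar\sigma]$, this constant is optimal as $\gamma\to\infty$ and $E/\gamma\to\infty$, among all randomised controllers with finite preview (Theorem \ref{thm:lower}). The lower bound holds for each given plant and cost family. In this limit, the dynamics and the economics affect the optimal regret only through the number $\bar\sigma$.
\end{itemize}
For $S\le E$ the constant reduces to the exponential law familiar from one-way trading. For $S>E$ the law and the rule attaining it are, to our knowledge, new even for allocation without a plant. In that reduced problem, thresholds based on one scalar level lose a factor approaching two (Proposition \ref{prop:scalar}).

Section \ref{sec:prelim} sets up the problem and Section \ref{sec:empc} gives the controller. Section \ref{sec:analysis} proves stability, the regret bound and its optimality. Section \ref{sec:examples} contains examples and Section \ref{sec:conclusion} concludes.

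\textit{Notations}: $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $\mathbb I_{[a,b]}$ is the set of integers from $a$ to $b$. Inequalities between vectors are componentwise, and $\mathbb E$ denotes expectation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem description}

The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t),\qquad (x_t,u_t)\in\mathbb Z,
\end{equation}
where $\mathbb Z$ is a compact subset of a Euclidean space, $\mathbb X$ is its projection on the states, and $f:\mathbb Z\to\mathbb X$ is continuous. A finite or infinite solution of \eqref{eq:plant} is called a \emph{path}. The stage cost $\ell(x,u,p)$ is continuous in $(x,u)$ and depends on a price $p$ in a bounded subset $\mathbb P$ of a Euclidean space. The sequence $p_0,p_1,\dots$ is arbitrary.

For each $p$, let $(x^s(p),u^s(p))$ be a feasible steady-state of least cost. Fix a continuous positive definite function $\rho_0$, and define the supply rate and the \emph{deviation}
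\[
s(x,u,p)=\ell(x,u,p)-\ell(x^s(p),u^s(p),p),\qquad
\rho(x,u,p)=\rho_0\big(x-x^s(p),u-u^s(p)\big).
\]
Let $\bar\rho$ bound $\rho$ on $\mathbb Z\times\mathbb P$. The \emph{profit} of a path over optimal steady operation and the \emph{variation} of the prices are
\[
G_T=-\sum_{t=0}^{T-1}s(x_t,u_t,p_t),\qquad V_T=\sum_{t=0}^{T-1}\|p_{t+1}-p_t\|.
\]

\begin{assum}\label{as:reg}
There are $L>0$ and $\mu:\mathbb X\times\mathbb P\to[-L,L]$ such that the rotated supply rate
\[
\tilde s(x,u,p)=s(x,u,p)+\mu(x,p)-\mu(f(x,u),p)
\]
satisfies $|\tilde s|\le L\rho$. The functions $\tilde s$, $\rho$ and $\mu$ are $L$-Lipschitz in $p$.
\end{assum}

If $\rho_0$ is a norm and $\ell$, $x^s$, $u^s$ are Lipschitz, one can take $\mu=0$. For quadratic $\rho_0$, smooth data and interior steady-states, the natural choice is the linear function given by the steady-state Lagrange multiplier. No sign is imposed on $\tilde s$, and the controller will not use $\mu$.

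\begin{assum}\label{as:ctrl}
There are an integer $K\ge1$ and $c\ge0$ with the following property. For all $p\in\mathbb P$ and $(x,u)\in\mathbb Z$ there are $K$-step paths from $x^s(p)$ to $x$ and from $x$ to $x^s(p)$, along each of which $\sum_k\rho(x_k,u_k,p)\le c\,\rho(x,u,p)$.
\end{assum}

Let $\tilde G_T$ be the profit computed with $\tilde s$ in place of $s$. Telescoping gives, for every path,
\begin{equation}\label{eq:rot}
|\tilde G_T-G_T|\le L(2+V_T).
\end{equation}

\subsection{Controlled dissipativity under varying prices}

\begin{defn}\label{def:cert}
A path is \emph{$(\gamma,E)$-certified} if there are a set $\Theta$, a storage function $\lambda:\Theta\times\mathbb X\to[0,E]$ and parameters $\theta_t\in\Theta$ such that, at every step,
\begin{equation}\label{eq:diss}
\lambda(\theta_{t+1},x_{t+1})-\lambda(\theta_t,x_t)\le\gamma\|p_{t+1}-p_t\|-\rho(x_t,u_t,p_t).
\end{equation}
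We call $\gamma$ the gain, $E$ the range, and $a_t=\gamma\|p_{t+1}-p_t\|$ the allowance.
\end{defn}

\begin{rem}
The parameter-varying storage function is that of \cite{dong2022}, where the supply is $s$ instead of $a_t$. That choice bounds the total profit by the range, and so excludes sustained profit when the prices keep moving. Definition \ref{def:cert} covers every closed loop with a bounded Lyapunov function that decreases by $\rho$ and is perturbed by at most $a_t$ when the price changes. For a constant price this includes the scheme of \cite{dong2022}, run with the same $\rho$, whose rotated value function is such a function.
\end{rem}

Write $\rho_t=\rho(x_t,u_t,p_t)$, and define the \emph{deficit} of a path by $z_0=0$ and $z_{t+1}=(z_t+\rho_t-a_t)_+$. The next lemma is a pathwise form of the classical characterisation of dissipativity \cite{willems1972}.

\begin{lem}\label{lem:window}
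A path is $(\gamma,E)$-certified if and only if $z_t\le E$ for all $t$, and this holds if and only if
\begin{equation}\label{eq:window}
\sum_{t=t_1}^{t_2-1}\rho_t\le E+\gamma(V_{t_2}-V_{t_1})\qquad\text{for all }t_1\le t_2 .
\end{equation}
\end{lem}
\begin{pf}
Summing \eqref{eq:diss} gives \eqref{eq:window}. Since $z_{t_2}=\max_{t_1\le t_2}\sum_{t=t_1}^{t_2-1}(\rho_t-a_t)$, \eqref{eq:window} is equivalent to $z_t\le E$ for all $t$. In that case $\theta_t=z_t$ and $\lambda(\theta,x)=E-\theta$ on $\Theta=[0,E]$ satisfy \eqref{eq:diss}. \qed
\end{pf}

For a finite path and one frozen price $p$, put $g=-\sum_k\tilde s(x_k,u_k,p)$ and $R=\sum_k\rho(x_k,u_k,p)$. A \emph{loop at $p$} is a path that starts and ends at $x^s(p)$. On a loop, $g$ equals the unrotated profit.

\begin{defn}
The \emph{shortage of dissipativity} $\sigma(p)$ is the least $v\ge0$ such that $g\le vR$ on all loops at $p$. We put $\bar\sigma=\sup_p\sigma(p)$.
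\end{defn}

Equivalently, $\sigma(p)$ is the least weight $v\ge0$ that makes the plant dissipative with supply rate $s+v\rho$. Indeed, dissipativity gives the loop inequality by summation. Conversely, the loop inequality and Assumption \ref{as:ctrl} make the required supply from $x^s(p)$ finite, and it is then a storage function \cite{willems1972}. Assumption \ref{as:reg} gives $\bar\sigma\le L$. We assume $\bar\sigma>0$, so that some cost is not dissipative.

\begin{lem}\label{lem:loop}
Let Assumptions \ref{as:reg} and \ref{as:ctrl} hold. Fix $p$ and a path of $n>3K$ steps with frozen values $g,R$. Let $Q$ be the part of $R$ due to its first $K+1$ and last $2K$ steps. Then there is a loop at $p$ of $n-K$ steps, with frozen values $g',R'$, such that
\begin{equation}\label{eq:loop}
g-vR\le g'-vR'+L(1+2c)Q\qquad\text{for all }v\in[0,L].
\end{equation}
In particular, $g\le\sigma(p)R+C_0$ with $C_0=L(1+2c)(3K+1)\bar\rho$.
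\end{lem}
\begin{pf}
Go from $x^s(p)$ to $x_K$ in $K$ steps, follow the path up to $x_{n-2K}$, and return to $x^s(p)$ in $K$ steps. The added steps have total deviation at most $cQ$, and the removed ones at most $Q$. Hence $R'\le R+cQ$ and $g'\ge g-L(1+c)Q$, which gives \eqref{eq:loop}. The last claim follows with $v=\sigma(p)$. \qed
\end{pf}

\subsection{Regret and the renewal function}

A controller has \emph{preview} $H$ if $u_t$ depends only on $x_0$, on $p_0,\dots,p_{t+H}$, and possibly on private randomness. The price sequence does not depend on that randomness.

\begin{defn}\label{def:regret}
Let $r\ge1$. The \emph{optimal regret rate} $\kappa_r(\gamma,E,S)$ is the infimum of the numbers $\kappa$ with the following property. There are a constant $C'$ and a controller with finite preview, all of whose paths are $(\gamma,S)$-certified, such that
\begin{equation}\label{eq:regret}
G_T^\circ\le r\,\mathbb E G_T+\kappa\,\gamma V_T+C'
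\end{equation}
for all price sequences, all $T$ and all $(\gamma,E)$-certified paths with profit $G_T^\circ$. Here $G_T$ is the closed-loop profit, and both paths start at $x^s(p_0)$.
\end{defn}

The path with profit $G_T^\circ$ is called the \emph{benchmark} and may depend on the whole price sequence. For $r=1$, the difference $G_T^\circ-G_T$ is simply the excess economic cost of the controller. For $r>1$, the controller is asked to earn only the fraction $1/r$ of the benchmark profit.

The answer involves the function
\begin{equation}\label{eq:U}
U_r(h)=\sum_{k=0}^{\lfloor h\rfloor}\frac{(-r)^k(h-k)^k}{k!}\,e^{r(h-k)},\qquad h\ge0,
\end{equation}
which goes back to Erlang's work on queues with constant service time \cite{erlang1909}.

\begin{lem}\label{lem:U}
$U_r$ is continuous, satisfies $0\le U_r'\le rU_r$ off the integers, and solves
\begin{equation}\label{eq:renewal}
U_r(h)=1+r\int_{(h-1)_+}^{h}U_r(y)\,dy .
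\end{equation}
\end{lem}
\begin{pf}
The $k$th term of \eqref{eq:U} vanishes at $h=k$ for $k\ge1$, so $U_r$ is continuous, and $U_r(0)=1$. Termwise differentiation gives $U_r'(h)=rU_r(h)-rU_r(h-1)$ off the integers, with $U_r=0$ on the negative axis. This proves \eqref{eq:renewal}. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. The nondecreasing function $\sum_{n\ge0}r^n\Pr(\xi_1+\dots+\xi_n\le h)$ is at most $e^{rh}$, and conditioning on $\xi_1$ shows that it also solves \eqref{eq:renewal}. By Gronwall's inequality it equals $U_r$. The bounds on $U_r'$ follow. \qed
\end{pf}

Thus $U_1(h)$ is the expected number of uniform variables needed for their sum to exceed $h$. The renewal theorem gives $U_1(h)-2h\to2/3$ \cite[Ch.~XI]{feller1971}.

\section{Economic MPC with a priced storage function}\label{sec:empc}

This section defines the controller for given $\gamma$, $E$, $S$ and $r$, and shows that its optimisation problem is always solvable.

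\subsection{Algorithm formulation}

Put $\alpha=S/E$. Choose a horizon $N>3K$ and a number $m$ of parameters such that
\begin{equation}\label{eq:design}
b:=\frac Em\ge N\bar\rho,\qquad \beta:=\alpha-\frac3m>0,\qquad \gamma':=\gamma-L(N+c)>0 .
\end{equation}
The parameter set is $\Theta=[0,\beta]^m$. Each coordinate $\theta^i$ is a debt, measured in units of $b$. The storage function and the penalty on the parameters are
\begin{equation}\label{eq:storage}
\lambda(\theta)=b\sum_{i=1}^m(\beta-\theta^i),\qquad \Phi(\theta)=b\sum_{i=1}^m\Psi(\theta^i),
\end{equation}
where
\begin{equation}\label{eq:psi}
\psi(h)=\bar\sigma\min\Big\{1,\frac{U_r(h)}{U_r(\beta)}\Big\},\qquad \Psi(h)=\int_0^h\psi(y)\,dy .
\end{equation}
By Lemma \ref{lem:U}, $\psi$ is positive, nondecreasing and $r\bar\sigma$-Lipschitz, and
\begin{equation}\label{eq:key}
\psi(h)=\psi(0)+r\big[\Psi(h)-\Psi((h-1)_+)\big]\qquad\text{for }h\in[0,\beta].
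\end{equation}

The controller works in cycles $j=0,1,\dots$ of $N$ steps, starting from any $\theta_0\in\Theta$. From now on the subscript of $\theta$ counts cycles. At time $t=jN$ it freezes the price $p=p_t$ and solves
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{\mathbf x,\mathbf u,\theta^+}\quad&\sum_{k=0}^{N-1}\ell(x_{k|t},u_{k|t},p)+\Phi(\theta^+)\\
\text{s.t.}\quad&x_{0|t}=x_t,\qquad x_{N|t}=x^s(p),\\
&x_{k+1|t}=f(x_{k|t},u_{k|t}),\quad (x_{k|t},u_{k|t})\in\mathbb Z,\quad k\in\mathbb I_{[0,N-1]},\\
&\theta^+\in\Theta,\qquad\theta^+\ge\theta_j,\\
&\lambda(\theta^+)-\lambda(\theta_j)+\sum_{k=0}^{N-1}\rho(x_{k|t},u_{k|t},p)\le\nu_j .\label{eq:ocpdiss}
\end{align}
\end{subequations}
The term $\nu_j=c\min\{\rho(x_t,u,p):(x_t,u)\in\mathbb Z\}$ covers the transfer to the current steady-state. Let $\theta_j^+$ be the optimal parameter. All $N$ optimal inputs are applied.

At the end of the cycle, the allowance is used to repay debts in round-robin order. Let
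\[
n_j=\lfloor\gamma'V_{jN}/b\rfloor .
\]
\emph{Repayment $n$}, for $n=0,1,\dots$, acts on coordinate $1+(n\bmod m)$ and replaces its current value $\eta_n$ by $(\eta_n-1)_+$. The parameter $\theta_{j+1}$ is obtained from $\theta_j^+$ by carrying out repayments $n_j,\dots,n_{j+1}-1$ in turn.

\begin{rem}
Since $\Psi$ is convex, new debt goes to the smallest coordinates. Problem \eqref{eq:ocp} therefore resembles EMPC with the regularised cost $\ell+\psi(\min_i\theta^i_j)\rho$. One turn of the round robin takes an allowance of about $E$, which is as much as the benchmark can store. This is how the vector $\theta$ keeps track of what the benchmark could have earned.
\end{rem}

\subsection{Recursive feasibility}

\begin{prop}\label{prop:feas}
Under Assumptions \ref{as:reg} and \ref{as:ctrl}, problem \eqref{eq:ocp} has a minimiser for all $x_t\in\mathbb X$, $\theta_j\in\Theta$ and $p\in\mathbb P$. Along the closed loop,
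\begin{equation}\label{eq:nu}
\nu_0\le c\bar\rho,\qquad \nu_j\le cL\,(V_{jN}-V_{(j-1)N})\quad(j\ge1).
\end{equation}
\end{prop}
\begin{pf}
A feasible choice is to go to $x^s(p)$ as in Assumption \ref{as:ctrl}, stay there, and take $\theta^+=\theta_j$. The feasible set is compact and the objective is continuous. For $j\ge1$ we have $x_{jN}=x^s(p')$ with $p'=p_{(j-1)N}$. Since $\rho(x^s(p'),u^s(p'),p')=0$ and $\rho$ is $L$-Lipschitz in the price, \eqref{eq:nu} follows. \qed
\end{pf}

\section{Closed-loop analysis and performance}\label{sec:analysis}

We first show that the closed loop has the prescribed gain and range. We then bound its regret and prove a matching lower bound. Throughout, $g_j$ and $R_j$ are the frozen values of the optimal path of cycle $j$ at the price $p_{jN}$.

\subsection{Convergence and stability analysis}

\begin{thm}\label{thm:stab}
Let Assumptions \ref{as:reg} and \ref{as:ctrl} and conditions \eqref{eq:design} hold. For every price sequence, $x_0\in\mathbb X$ and $\theta_0\in\Theta$, the closed-loop path is $(\gamma,S)$-certified, and
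\begin{equation}\label{eq:iss}
\sum_{t=0}^{T-1}\rho_t\le\nu_0+\lambda(\theta_0)+\gamma V_T\qquad\text{for all }T.
\end{equation}
In particular, $x_t-x^s(p_t)\to0$ whenever $V_\infty<\infty$.
\end{thm}
\begin{pf}
Let $t_2>j_0N$ and $j_1=\lfloor(t_2-1)/N\rfloor$. We sum \eqref{eq:ocpdiss} over $j\in\mathbb I_{[j_0,j_1]}$. A repayment raises $\lambda$ by at most $b$, and $\lambda\ge0$, so
\[
\sum_{j=j_0}^{j_1}R_j\le\lambda(\theta_{j_0})+b(n_{j_1}-n_{j_0})+\sum_{j=j_0}^{j_1}\nu_j .
\]
At a time $t$ in cycle $j$, the actual deviation exceeds the frozen one by at most $L(V_t-V_{jN})$. Hence
\begin{equation}\label{eq:sum}
\sum_{t=j_0N}^{t_2-1}\rho_t\le\lambda(\theta_{j_0})+b(n_{j_1}-n_{j_0})+\sum_{j=j_0}^{j_1}\nu_j+LN(V_{t_2}-V_{j_0N}).
\end{equation}
For $j_0=0$ we have $n_0=0$ and $bn_{j_1}\le\gamma'V_{t_2}$. Together with \eqref{eq:nu} and $\gamma'+cL+LN=\gamma$, this gives \eqref{eq:iss}.

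For a general window $[t_1,t_2)$, take $j_0=\lceil t_1/N\rceil+1$. Fewer than $2N$ steps of the window precede $j_0N$, and they contribute at most $2b$. For the remaining steps, if any, use \eqref{eq:sum} with $\lambda(\theta_{j_0})\le\beta E$ and
\[
b(n_{j_1}-n_{j_0})\le b+\gamma'(V_{t_2}-V_{t_1}),\qquad\sum_{j=j_0}^{j_1}\nu_j\le cL(V_{t_2}-V_{t_1}).
\]
The total is at most $\beta E+3b+\gamma(V_{t_2}-V_{t_1})$, and $\beta E+3b=S$. Lemma \ref{lem:window} gives the certificate. If $V_\infty<\infty$, then $\rho_t\to0$ by \eqref{eq:iss}, and convergence follows from compactness and the positive definiteness of $\rho_0$. \qed
\end{pf}

\begin{cor}\label{cor:stab}
In addition, fix $p_0$ and suppose that $(x,u^s(p_0))\in\mathbb Z$ for all $x\in\mathbb X$ near $x^s(p_0)$. Choose $\theta_0$ with $\lambda(\theta_0)\le\chi(\|x_0-x^s(p_0)\|)$ for a class $\mathcal K$ function $\chi$. Then $\sup_t\|x_t-x^s(p_t)\|\to0$ as $\|x_0-x^s(p_0)\|+V_\infty\to0$.
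\end{cor}
\begin{pf}
All three terms on the right of \eqref{eq:iss} tend to zero, uniformly in $T$. \qed
\end{pf}

As in \cite{dong2022}, stability requires the stored amount to vanish at the steady-state. Here this is imposed at the initial time only. Allowance received later may be saved and spent after a period of rest.

\subsection{Performance evaluation}

\begin{thm}\label{thm:upper}
Let Assumptions \ref{as:reg} and \ref{as:ctrl} and conditions \eqref{eq:design} hold. For every price sequence, every $T$, every $x_0\in\mathbb X$ and every $(\gamma,E)$-certified benchmark, the closed-loop profit satisfies
\begin{equation}\label{eq:upper}
G_T^\circ\le rG_T+\Big(\frac{\bar\sigma}{U_r(\alpha)}+\varepsilon\Big)(E+\gamma V_T)+r\Phi(\theta_0),\qquad
\varepsilon=C\Big(\frac1N+\frac1m+\frac N\gamma+\frac{mN}E\Big).
\end{equation}
The constant $C$ depends only on $r,L,K,c,\bar\rho$. The last term of the bound is at most $r\bar\sigma S$, and it vanishes for $\theta_0=0$.
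\end{thm}
\begin{pf}
The letter $C$ denotes constants of the stated kind. Put $B=E+\gamma V_T$. By \eqref{eq:window}, the total deviation of the benchmark is at most $B$. An error of size $CN(1+V_T)$ is at most $CN(1/E+1/\gamma)B$ and can be absorbed in $\varepsilon B$. By \eqref{eq:rot} we may therefore use rotated profits, and we may assume $T\ge2N$. Let $J=\lfloor T/N\rfloor-1$. All sums over $j$ below run over $\mathbb I_{[0,J-1]}$.

\emph{Step 1: comparison within one cycle.} Define
\[
\Delta_j=\Phi(\theta_j^+)-\Phi(\theta_j),\qquad\Gamma_j=g_j-\Delta_j+L\nu_j,\qquad h_j=\min_i\theta_j^i,\qquad\delta=N\bar\rho/b .
\]
The end points in \eqref{eq:ocp} are fixed, so the problem maximises $g-\Phi(\theta^+)$. The $K$-step transfer to $x^s(p_{jN})$ has deviation at most $\nu_j$ and rotated profit at least $-L\nu_j$. The candidate in Proposition \ref{prop:feas} thus gives $\Gamma_j\ge0$.

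We claim that every loop at $p_{jN}$ of $N-K$ steps satisfies
\begin{equation}\label{eq:price}
g'-\psi(h_j+\delta)R'\le\Gamma_j .
\end{equation}
If $h_j+\delta\le\beta$, append the loop to the transfer and add $R'/b\le\delta$ to a smallest coordinate of $\theta_j$. This is feasible and raises $\Phi$ by at most $\psi(h_j+\delta)R'$, so optimality gives \eqref{eq:price}. If $h_j+\delta>\beta$, then $\psi(h_j+\delta)=\bar\sigma$ and the left side of \eqref{eq:price} is nonpositive.

For a phase $\varphi\in\mathbb I_{[0,N-1]}$, let segment $j$ of the benchmark consist of the $N$ steps starting at $jN+\varphi$. Let $g_j^\circ$, $R_j^\circ$ and $Q_j^\circ$ be its quantities from Lemma \ref{lem:loop}, evaluated with the actual prices. Each differs from its value at the frozen price $p_{jN}$ by at most $LNw_j$, where $w_j=V_{(j+2)N}-V_{jN}$. The frozen problem is time-invariant, so \eqref{eq:price} applies to the loop supplied by Lemma \ref{lem:loop}. Taking $v=\psi(h_j+\delta)\le\psi(h_j)+r\bar\sigma\delta$ gives
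\[
g_j^\circ\le\Gamma_j+\psi(h_j)R_j^\circ+r\bar\sigma\delta R_j^\circ+CQ_j^\circ+CNw_j .
\]
A given time step contributes to $\sum_jQ_j^\circ$ for at most $3K+1$ of the $N$ phases. Fix a phase for which $\sum_jQ_j^\circ\le(3K+1)B/N$. We have $\sum_jw_j\le2V_T$, and fewer than $2N$ steps lie outside the segments. Therefore
\begin{equation}\label{eq:step1}
\tilde G_T^\circ\le\sum_j\Gamma_j+X+C\Big(\frac1N+\frac{mN}E\Big)B+CN(1+V_T),\qquad X:=\sum_j\psi(h_j)R_j^\circ .
\end{equation}

\emph{Step 2: charging the benchmark to the repayments.} Stop the parameter process at $\theta_{J-1}^+$ and carry out $m$ further repayments, for the analysis only. This defines $\eta_n$ for $0\le n<n_{J-1}+m$. Put $Y=b\sum_n\psi(\eta_n)$.

Repayments $n_j,\dots,n_j+m-1$ are the first ones to act on each coordinate after time $jN$. Between repayments the coordinates can only increase. Hence
\begin{equation}\label{eq:eta}
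\eta_n\ge h_j\qquad\text{for }n\in I_j:=\mathbb I_{[n_j,\,n_j+m-1]} .
\end{equation}
Fix a level $v\ge0$ and let $\mathcal J=\{j:\psi(h_j)>v\}$. Split $\bigcup_{j\in\mathcal J}I_j$ into maximal runs of consecutive integers. Consider one run, and let $j'\le j''$ be the first and last indices in $\mathcal J$ whose intervals lie in it. Its length is $\Lambda=n_{j''}-n_{j'}+m\ge m$. The benchmark segments belonging to this run are disjoint and lie in $[j'N,\,j''N+2N)$. By \eqref{eq:window} and \eqref{eq:design}, their total deviation is at most
\[
E+\gamma(V_{j''N}-V_{j'N})+2N\bar\rho
\le mb+\frac\gamma{\gamma'}\,b\,(n_{j''}-n_{j'}+1)+2b
\le\frac\gamma{\gamma'}\Big(1+\frac3m\Big)b\Lambda .
\]
Summing over the runs and using \eqref{eq:eta} yields
\[
\sum_{j:\,\psi(h_j)>v}R_j^\circ\le\frac\gamma{\gamma'}\Big(1+\frac3m\Big)\,b\;\#\{n:\psi(\eta_n)>v\}.
\]
Integration over $v\ge0$ gives $X\le(\gamma/\gamma')(1+3/m)Y$. Since also $X\le\bar\sigma B$,
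\begin{equation}\label{eq:step2}
X\le Y+\Big(1-\frac{\gamma'}{\gamma}\,\frac m{m+3}\Big)X\le Y+C\Big(\frac N\gamma+\frac1m\Big)B .
\end{equation}

\emph{Step 3: charging the repayments to the controller.} Repayment $n$ lowers $\Phi$ by exactly $b[\Psi(\eta_n)-\Psi((\eta_n-1)_+)]$. As $\Phi\ge0$, these decreases sum to at most $\Phi(\theta_0)+\sum_j\Delta_j$. The number of repayments is $n_{J-1}+m\le B/b$. Identity \eqref{eq:key} now gives
\begin{equation}\label{eq:step3}
Y\le\psi(0)B+r\Phi(\theta_0)+r\sum_j\Delta_j .
\end{equation}
By Lemma \ref{lem:U}, $1/U_r$ is $r$-Lipschitz, so $\psi(0)=\bar\sigma/U_r(\beta)\le\bar\sigma/U_r(\alpha)+3r\bar\sigma/m$. Finally, $\Gamma_j\ge0$ and $r\ge1$ imply
\begin{equation}\label{eq:step4}
\sum_j(\Gamma_j+r\Delta_j)\le r\sum_j(g_j+L\nu_j)\le r\tilde G_T+CN(1+V_T).
\end{equation}
The last inequality uses \eqref{eq:nu}, the Lipschitz dependence of $\tilde s$ on the price, and $T-JN<2N$. Combining \eqref{eq:step1} and \eqref{eq:step2}--\eqref{eq:step4} proves \eqref{eq:upper}. \qed
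\end{pf}

\begin{rem}\label{rem:tuning}
For fixed $\alpha$ and large $\gamma$ and $E$, the choices $m=\lfloor E^{1/3}\rfloor$ and $N=\lfloor\min\{\gamma^{1/2},E^{1/3}\}\rfloor$ satisfy \eqref{eq:design} and give $\varepsilon=O(\gamma^{-1/2}+E^{-1/3})$. If $\bar\sigma$ is not known, any number in $[\bar\sigma,L]$ may replace it in both \eqref{eq:psi} and \eqref{eq:upper}, with the same proof.
\end{rem}

\subsection{Optimality among all controllers}

The lower bound needs the cost family to contain intermediate degrees of dissipativity.

\begin{assum}\label{as:dense}
The set $\{\sigma(p):p\in\mathbb P\}$ is dense in $[0,\bar\sigma]$.
\end{assum}

This holds, for example, if $\mathbb P$ is connected, $\sigma(\cdot)$ is continuous and the problem is dissipative for at least one price.

\begin{thm}\label{thm:lower}
Let Assumptions \ref{as:reg}, \ref{as:ctrl} and \ref{as:dense} hold. Then, for every $r\ge1$ and $\alpha>0$,
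\begin{equation}\label{eq:law}
\kappa_r(\gamma,E,\alpha E)\;\longrightarrow\;\frac{\bar\sigma}{U_r(\alpha)}\qquad\text{as }\ \omega:=\frac1\gamma+\frac\gamma E\to0 .
\end{equation}
The limit is attained by the controller of Section \ref{sec:empc}, which is deterministic and has no preview.
\end{thm}
\begin{pf}
Theorems \ref{thm:stab} and \ref{thm:upper} and Remark \ref{rem:tuning} give the upper bound. For the lower bound, take a controller as in Definition \ref{def:regret} that satisfies \eqref{eq:regret}. We may assume that its preview $H$ exceeds $3K$. In this proof $\psi$ and $\Psi$ are defined by \eqref{eq:psi} with $\alpha$ in place of $\beta$, so that $\psi(0)=\bar\sigma/U_r(\alpha)$.

Fix $\epsilon\in(0,\psi(0)/2]$. By Assumption \ref{as:dense} there are prices $q_0,\dots,q_M$, with $M\ge1$, whose shortages $v_i=\sigma(q_i)$ satisfy
\[
v_0\le\epsilon,\qquad0<v_i-v_{i-1}\le\epsilon,\qquad v_M\ge\bar\sigma-\epsilon .
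\]
For each $i\ge1$, fix a loop at $q_i$ with $R>0$ and $g\ge(v_i-\epsilon)R$. Put $d=\|q_1-q_0\|>0$. The constants in $O(\cdot)$ may depend on these choices, on $r$ and $\alpha$, and on the problem data. They do not depend on $\gamma$, $E$ or the controller. We take $\omega$ small, so that $\gamma d\ge2\bar\rho$, $E$ is large, and $1$, $\gamma$ and $E/\gamma$ are all $O(\omega E)$. Choose $D>3K$ so large that each of the fixed loops can be repeated $\lceil E/R\rceil$ times in $D-K$ steps.

\emph{Step 1: the price sequence.} The sequence consists of rounds. A round begins with stages $i=1,2,\dots$, at most $M$ of them. Stage $i$ has $D$ \emph{active} steps at price $q_i$, followed by $H$ \emph{idle} steps at price $q_0$. The round ends with a \emph{refill}, in which the pair $q_1,q_0$ is repeated $\lceil E/(2\gamma d-2\bar\rho)\rceil$ times. Each refill step has allowance $\gamma d$, and there are $O(\omega E)$ such steps. The stages contain at most $2M$ price changes. Hence there is $\zeta=O(\omega)$ such that the allowance of the stages is at most $\zeta E$ and that of the whole round lies in $[E,(1+\zeta)E]$.

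The number of stages is decided by a deterministic account $h$, initially zero. After stage $i$, increase $h$ by $1/E$ times the expected deviation of the controller during the active steps of that stage. Because of the $H$ idle steps, this expectation depends only on prices that are already fixed. If now
\begin{equation}\label{eq:stop}
v_i+\epsilon\ge\psi(h),
\end{equation}
start the refill, and otherwise start stage $i+1$. Condition \eqref{eq:stop} holds at the latest for $i=M$. After the refill, replace $h$ by $(h-1-\zeta)_+$. This defines a deterministic price sequence.

In a given round, let $h_{\rm s}$ and $h_{\rm e}$ be the values of $h$ before the first stage and after the last one. The next round starts with $h_{\rm s}'=(h_{\rm e}-1-\zeta)_+$. Over any interval, the controller's deficit $z$ grows by at least the deviation minus the allowance, and it stays nonnegative. By induction, $\mathbb Ez\ge Eh_{\rm s}$ at the start of every round. After the last stage, therefore, $\mathbb Ez\ge E(h_{\rm e}-\zeta)$. Lemma \ref{lem:window} gives $z\le\alpha E$, so $h_{\rm e}\le\alpha+\zeta$. Since $\psi$ and $\Psi$ are Lipschitz, \eqref{eq:key} implies
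\begin{equation}\label{eq:keyapprox}
\psi(h_{\rm e})=\psi(0)+r\big[\Psi(h_{\rm e})-\Psi(h_{\rm s}')\big]+O(\omega).
\end{equation}

\emph{Step 2: the profit of the controller.} At the start of stage $i$ we have $v_i\le\psi(h)$. For $i=1$ this follows from $v_1\le2\epsilon\le\psi(0)$. For $i>1$ it holds because \eqref{eq:stop} failed after stage $i-1$. By Lemma \ref{lem:loop} and the monotonicity of $\psi$, the expected rotated profit over the active steps of the round is at most $E[\Psi(h_{\rm e})-\Psi(h_{\rm s})]+MC_0$.

By \eqref{eq:window}, the deviation during all stages is at most $(\alpha+\zeta)E$. The idle steps thus yield at most $\epsilon(\alpha+\zeta)E+MC_0$. The refill yields $O(\omega E)$. So the expected rotated profit of the round is at most
\begin{equation}\label{eq:on}
E\big[\Psi(h_{\rm e})-\Psi(h_{\rm s})+\epsilon\alpha+O(\omega)\big].
\end{equation}

\emph{Step 3: the benchmark.} At the start of every active or idle period, the benchmark moves to the current optimal steady-state in $K$ steps. These transfers have total deviation $O(1)$ per round. It then rests there, except in the active period of the last stage $i$. There it repeats the fixed loop at $q_i$ as often as possible while keeping its total deviation over the stages at most $E$. The loops then account for a deviation of $E-O(1)$.

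During the refill it rests at $x^s(q_0)$. Each refill step lowers its deficit by at least $\gamma d-\bar\rho$ until the deficit reaches zero, which happens by the end of the round. By Lemma \ref{lem:window}, the benchmark is $(\gamma,E)$-certified. By \eqref{eq:stop}, its rotated profit in the round is at least
\begin{equation}\label{eq:off}
E\big[v_i-\epsilon-O(\omega)\big]\ge E\big[\psi(h_{\rm e})-2\epsilon-O(\omega)\big].
\end{equation}

\emph{Step 4: summation.} By \eqref{eq:keyapprox}--\eqref{eq:off}, each round adds at least
\[
E\big[\psi(0)-(2+r\alpha)\epsilon-O(\omega)\big]+rE\big[\Psi(h_{\rm s})-\Psi(h_{\rm s}')\big]
\]
to $\tilde G^\circ_T-r\,\mathbb E\tilde G_T$. The second term telescopes to a bounded sum. After $n$ rounds, $nE\le\gamma V_T\le n(1+\zeta)E$, so by \eqref{eq:rot} removing the rotation costs $O(n\omega E)$. Dividing \eqref{eq:regret} by $\gamma V_T$ and letting $n\to\infty$ gives
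\[
\kappa\ge\psi(0)-(2+r\alpha)\epsilon-O(\omega),
\]
uniformly over controllers. Let $\omega\to0$ and then $\epsilon\to0$. \qed
\end{pf}

\begin{rem}
In the limit \eqref{eq:law}, a controller with the same range as the benchmark has optimal regret rate $\bar\sigma e^{-r}$. For $r=1$, the rate $\bar\sigma/k$ requires, and is achieved by, a range of about $(k/2-1/3)E$ when $k$ is large. A finite preview does not reduce these worst-case values. If $E/\gamma$ stays bounded, Theorem \ref{thm:upper} still holds, but we do not claim that its constant is then optimal.
\end{rem}

\section{Examples}\label{sec:examples}

The first example evaluates \eqref{eq:law} for a non-dissipative plant. The second explains why the storage function has many parameters and why they are penalised.

\subsection{An oscillator with a varying price}

Take the plant of \cite{dong2022},
\[
x_1^+=x_2+u,\qquad x_2^+=-x_1,\qquad x\in[-1,1]^2,\quad|x_2+u|\le1,
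\]
with
\[
\ell(x,u,p)=u^2+x_1^4-p\,x_1^2,\qquad p\in[0,\tfrac12],\qquad\rho_0(x,u)=\|x\|^2+u^2 .
\]
The cost used in \cite{dong2022} corresponds to $p=1/2$. At a steady-state $u=2x_1$, so the origin is the optimal steady-state for every $p$. Assumption \ref{as:reg} holds with $\mu=0$ and $L=1$. The inputs $-x_2,x_1$ steer the origin to $x$, and the same inputs steer $x$ to the origin. The deviations are at most $2\|x\|^2$ and $3\|x\|^2$, so Assumption \ref{as:ctrl} holds with $K=2$ and $c=3$.

On a loop $\sum x_1^2=\sum x_2^2$, so $g\le p\sum x_1^2\le pR/2$. Long free oscillations of small amplitude approach this bound. Hence $\sigma(p)=p/2$, Assumption \ref{as:dense} holds, and
\[
\kappa_1(\gamma,E,\alpha E)\to\frac1{4\,U_1(\alpha)}\qquad\text{as }\omega\to0 .
\]
The limit is $1/(4e)$ for $\alpha=1$ and $1/(4e^2-4e)$ for $\alpha=2$.

\subsection{Scalar and unpriced storage parameters}

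Steps 2 and 3 in the proof of Theorem \ref{thm:upper}, which produce the constant $\bar\sigma/U_r(\alpha)$, do not involve the plant. To compare rules for spending storage, we therefore consider the following reduced problem. At each step there is an offer $v_t\le\bar\sigma$, possibly negative, and an exogenous integer allowance $a_t\ge0$. Accepting the offer gives profit $v_t$ and deviation $1$, and rejecting it gives zero for both. The deficit must not exceed $S$ for the controller and $E$ for the benchmark, where $S\ge E$ are positive integers.

A \emph{level rule} with thresholds $\phi_0,\dots,\phi_{S-1}\in[0,\bar\sigma]$ accepts exactly when its deficit $z$ is below $S$ and $v_t\ge\phi_z$. Thresholds proportional to $z$ correspond to a virtual queue \cite{neely2010}. Zero thresholds correspond to storage parameters that do not enter the objective, as in \cite{dong2022}.

\begin{prop}\label{prop:scalar}
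In the reduced problem, suppose that a level rule has regret at most $\kappa\sum_ta_t+C'$ on all sequences. Then $\kappa\ge\bar\sigma/(\alpha+e-1)$, where $\alpha=S/E$. If all thresholds are zero, then $\kappa\ge\bar\sigma$.
\end{prop}
\begin{pf}
Each pattern below is repeated indefinitely, and allowance is delivered in steps with negative offers. Put $\Sigma_k=\sum_{i<k}\phi_i$.

For $k<E$, offer $\phi_0,\dots,\phi_{k-1}$, which the rule accepts. Then make $E$ offers just below $\phi_k$, which only the benchmark accepts, and deliver the allowance $E$. This gives $E\phi_k-\Sigma_k\le\kappa E$, and in particular $\kappa\ge0$. Hence $\Sigma_{k+1}+\kappa E\le(1+1/E)(\Sigma_k+\kappa E)$, so $\Sigma_E\le\kappa E(e-1)$.

Next offer $\phi_0,\dots,\phi_{S-1}$, followed by $E$ offers of $\bar\sigma$, which only the benchmark accepts. For $z=S-1,\dots,E$, deliver one unit of allowance and make an offer just below $\phi_z$, which again only the benchmark accepts. Finally deliver the allowance $E$. This gives $E\bar\sigma-\Sigma_E\le\kappa S$, and therefore $\bar\sigma\le\kappa(\alpha+e-1)$.

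For zero thresholds, offer $0$ until $z=S$, make $E$ offers of $\bar\sigma$, and deliver the allowance $E$. The rule earns nothing and the benchmark earns $\bar\sigma E$. \qed
\end{pf}

The resulting regret rates for $r=1$, in units of $\bar\sigma$, are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$\alpha=S/E$&1&2&3&5&10\\\hline
Unpriced parameters (lower bound)&1&1&1&1&1\\
Level rules (lower bound)&0.368&0.269&0.212&0.149&0.085\\
$1/U_1(\alpha)$&0.368&0.214&0.150&0.094&0.048
\end{tabular}
\end{center}
In the reduced problem, a larger range is of no help in the worst case unless its use is priced. For large $\alpha$, a level rule needs about twice the range given by \eqref{eq:law}, or more, to reach the same regret.

\section{Conclusion}\label{sec:conclusion}

We have quantified how well convergence can be enforced in EMPC when future costs are unknown. Under the stated regularity, controllability and density assumptions, the optimal regret rate tends to $\bar\sigma/U_r(S/E)$ as the gain and the ratio of range to gain grow. A multi-step EMPC with penalised storage parameters and round-robin repayment attains this limit without forecasts. The analysis is nominal and relies on exact finite-time controllability. Unmeasured disturbances, re-optimisation at every step, and the sharp constant when range and gain are comparable remain open.

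\end{document}
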